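\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\def\A{{\mathcal{A}}}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\cco{\overline{\mathrm{co}}\,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assmp}{Assumption}[section]
\newtheorem*{assmp*}{Assumption 3.3$'$}
\numberwithin{equation}{section}

\title{Recursive Variational Problems with an Infinite Horizon without Weakly Compact Velocity Sets: A Sharp Existence Result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the existence of optimal arcs for infinite horizon variational problems with recursive integral functionals in arbitrary Banach spaces, with velocities confined to a closed convex-valued multifunction that need not be weakly compact-valued or bounded. It suffices that the multifunction have the Radon--Nikod\'ym property and that, in each separable subspace, one countable family of functionals generate the weak topology on the bounded parts of almost all of its values. For measurable multifunctions in separable spaces, these two conditions are also necessary for the existence theorem to hold. In particular, every compactness hypothesis on the velocity sets can be dropped precisely when the space and its dual have the Radon--Nikod\'ym property.
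\end{abstract}

\section{Introduction}
In the theory of optimal growth, a rate of time preference that responds to past decisions is modeled, after \cite{uz68,eh83}, by functionals of the form
$$
\int_0^\infty L(t,x(t),x'(t))F\left(t,\int_0^tf(s,x(s),x'(s))ds\right)dt.
$$
They are to be minimized over the solutions of a differential inclusion $x'(t)\in\Gamma(t,x(t))$. When there are infinitely many capital goods, the state $x(t)$ lies in a Banach space $E$, and natural choices such as $\ell^1$ are not reflexive.

For finite-dimensional $E$, the existence of optimal arcs was established in \cite{bbs89,ca90,ba93}. For nonrecursive functionals, again in finite dimensions, the condition at infinity in the general theorem of Balder \cite{ba83} was relaxed by Dmitruk and Kuz'kina \cite{dk05} and Besov \cite{be18}. The work closest to ours is that of Sagara \cite[Proposition 3.1]{sa17}, who obtained an optimal arc in a separable Banach space under the Cesari property and two-sided growth conditions; see \cite{fs22} for subsequent work on optimality conditions. Sagara makes two compactness assumptions. The states lie in a weakly compact set, and $\Gamma(t,y)\subset G(t)$ for an integrably bounded multifunction $G$ with relatively weakly compact values. The second assumption is restrictive exactly when $E$ is nonreflexive. It excludes every velocity set with an interior point, and in $\ell^1$ it excludes the set of all nonnegative investments within a given budget.

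In this paper, we determine the closed convex-valued multifunctions $G$ for which the existence theorem is true. For separable $E$, call $G$ \textit{regular} if it has the Radon--Nikod\'ym property (RNP) and a single countable subset of $E^*$ generates the weak topology on the bounded subsets of almost every $G(t)$. Our first main result (Theorem \ref{main}) shows that regularity can replace weak compactness. It contains the theorem of \cite{sa17}, extends to nonseparable spaces, allows unbounded velocity sets, and imposes only a one-sided condition at infinity. Our second main result (Theorem \ref{sharp}) is the converse: every measurable $G$ that admits an arc and is not regular carries a convex problem, with norm compact state constraints, that has no solution. For a constant multifunction $G\equiv K$, the criterion is that $K$ have the RNP and that its bounded separable subsets be weakly metrizable. It is met by the positive cone of $\ell^1$ and by the whole James space, but not by the unit ball of $\ell^1$ or $c_0$. If the Cesari property holds jointly in time and state, the criterion for $K$ becomes the RNP alone (Corollary \ref{const}).

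Both results rest on a characterization of the multifunctions for which weak convergence of arcs forces weak convergence of their derivatives in $L^1$ (Theorems \ref{conv} and \ref{converse}). Two extreme cases of it are known. For weakly compact values, it follows from the criterion of \"Ulger \cite{ul91} and Diestel, Ruess and Schachermayer \cite{drs93}. For $G\equiv E$, it is essentially Dunford's theorem \cite[Theorem IV.2.1]{du77} together with the converse completed by Ghoussoub and Saab \cite{gs84}; see also \cite{bh83} and, for K\"othe--Bochner spaces, \cite{ro26}. To our knowledge, the characterization for sets that are nonsymmetric or vary with time is new. Its main step is a Baire category argument in a space of measurable selections, which derives metrizability from a purely sequential hypothesis.

Section 2 introduces regularity and proves the weak convergence theorem. Section 3 is devoted to existence, and Section 4 to the necessity of regularity.

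\section{Preliminaries}
\subsection{Sobolev Spaces and Multifunctions}
Let $E$ be a real Banach space with dual $E^*$ and closed unit ball $B_E$. The half-line $\Omega=[0,\infty)$ carries the Lebesgue $\sigma$-algebra and the Lebesgue measure $|\cdot|$. Topological spaces carry their Borel $\sigma$-algebras, and products carry the product $\sigma$-algebra. The \textit{primitive} of a locally Bochner integrable function $u$ is $t\mapsto\int_0^tu(s)ds$. The space $W^{1,1}_{\mathrm{loc}}(\Omega,E)$ consists of the functions $x$ such that $x-x(0)$ is such a primitive; then $x'=u$ a.e.

A sequence $\{u_n\}$ in $L^1([0,T],E)$ is \textit{uniformly integrable} if $\sup_n\int_A\|u_n\|dt\to0$ as $|A|\to0$. It is then bounded. If $E$ is separable, the functionals of norm at most one on $L^1([0,T],E)$ are the maps $u\mapsto\int_0^T\langle p,u\rangle dt$ with $p:[0,T]\to B_{E^*}$ weakly$^*$ measurable. By \textit{forward convex combinations} of $\{u_n\}$ we mean a sequence $\hat u_n\in\mathrm{co}\{u_k\mid k\ge n\}$. By Mazur's lemma, a weakly convergent sequence has norm convergent forward convex combinations.

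An \textit{envelope} is a multifunction $G:\Omega\twoheadrightarrow E$ with nonempty closed convex values. It is not assumed to be measurable or bounded. A \textit{selection} of $G$ is a strongly measurable function $u$ with $u(t)\in G(t)$ a.e. The integrable selections on $[0,T]$ form a closed convex, hence weakly closed, subset of $L^1([0,T],E)$.

We use the following known results.

\begin{thm}\label{known}
\begin{enumerate}[\rm(i)]
\item {\rm(\cite{drs93})} If $\{u_n\}$ is uniformly integrable in $L^1([0,T],E)$ and $\{u_n(t)\}$ is relatively weakly compact for a.e.\ $t$, then $\{u_n\}$ is relatively weakly compact.
\item {\rm(\cite{ko67})} A bounded sequence in the scalar $L^1$-space of a finite measure has a subsequence such that the Ces\`aro means of all its further subsequences converge a.e.\ to one integrable function.
\item {\rm(\cite{uh69})} If $A\subset\Omega$ is measurable and $g\in L^1(A,E)$, then the closure of $\{\int_Bg\,dt\mid B\subset A\text{ measurable}\}$ is convex.
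\item {\rm(\cite[Theorems III.22 and III.23]{cv77})} If $Z$ is a Polish space and $P\subset\Omega\times Z$ is measurable, then the projection of $P$ to $\Omega$ is measurable, and on it there is a measurable function with graph in $P$.
\end{enumerate}
\end{thm}

\subsection{Regular Envelopes}
A bounded closed convex set $K$ has the RNP if every $E$-valued measure $m$ on $[0,1]$ with $m(A)\in|A|K$ for all $A$ has a Bochner density. A closed convex set has the RNP if its bounded closed convex subsets do; see \cite[Chapter 2]{bo83}.

To extend this notion to an envelope $G$, call a set function $m$ on the measurable subsets of $[0,T]$ \textit{subordinate} to $G$ if there is a uniformly integrable sequence $\{u_n\}$ of selections such that $\int_Au_ndt\to m(A)$ weakly for every $A$. Since $\|m(A)\|\le\liminf_n\int_A\|u_n\|dt$, such an $m$ is an absolutely continuous measure of bounded variation. If $G$ is integrably bounded on $[0,T]$, then a measure $m$ is subordinate to $G$ if and only if
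\begin{equation}\label{sub}
m(A)\in\overline{\left\{\int_Au\,dt\;\Big|\;u\text{ is a selection of }G\text{ on }A\right\}}\quad\text{for every }A.
\end{equation}
Indeed, the set on the right is convex and hence weakly closed. Conversely, given \eqref{sub}, choose a selection $u_n$ whose integral over each of the $2^n$ dyadic subintervals $I$ of $[0,T]$ is within $4^{-n}$ of $m(I)$. The integrals converge to $m$ on dyadic intervals, and by integrable boundedness on all measurable sets.

\begin{dfn}
Let $G$ be an envelope.
\begin{enumerate}[\rm(i)]
\item $G$ has the \textit{RNP} if, for every $T>0$, every measure on $[0,T]$ subordinate to $G$ has a Bochner density that is a selection of $G$.
\item $G$ is \textit{weakly equimetrizable} if for every separable closed subspace $Y$ of $E$ there is a countable set $Q\subset E^*$ such that, for a.e.\ $t$, the topology $\sigma(E,Q)$ agrees with the weak topology on every bounded subset of $G(t)\cap Y$.
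\item $G$ is \textit{regular} if it has both properties.
\end{enumerate}
\end{dfn}

When $E$ is separable, it suffices to consider $Y=E$ in (ii). A set is \textit{boundedly weakly compact} if its intersections with closed balls are weakly compact.

\begin{lem}\label{ex}
\begin{enumerate}[\rm(i)]
\item If the values of an envelope $G$ are boundedly weakly compact, then $G$ is regular, and every uniformly integrable sequence of selections on $[0,T]$ is relatively weakly compact.
\item A constant envelope $G\equiv K$ has the RNP if and only if the set $K$ does. It is weakly equimetrizable if and only if the bounded separable subsets of $K$ are weakly metrizable.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\{u_n\}$ be such a sequence. For each $N$, the sequence $\{u_n1_{\{\|u_n\|\le N\}}\}$ is relatively weakly compact by Theorem \ref{known}(i). As $N\to\infty$, these truncations approximate $u_n$ in $L^1$ uniformly in $n$, so $\{u_n\}$ is relatively weakly compact by Grothendieck's lemma. If $\{u_n\}$ defines a subordinate measure, the weak limit of a subsequence is the required density. Finally, a countable set $Q$ that separates the points of $Y$ generates the weak topology on every weakly compact subset of $Y$.

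(ii) Suppose that $K$ has the RNP and $m$ is subordinate to $G$. Then $m(A)\in|A|K$. Let $g$ be the density of the variation of $m$. On the set $\{N-1\le g<N\}$, the averages $m(A)/|A|$ belong to $K\cap NB_E$, so $m$ has a density there. These densities combine to an integrable density of $m$, which takes values in $K$ a.e.\ by Lebesgue's differentiation theorem. The converse follows from \eqref{sub} applied to the bounded closed convex subsets of $K$.

If $K\cap Y\cap NB_E$ is weakly metrizable, then its weak topology is second countable, since it is separable. The usual base of this topology then contains a countable base, which involves only countably many functionals. Collecting them over $N\in\N$ gives $Q$. Conversely, $\sigma(E,Q)$ is metrizable on every set on which it is Hausdorff.
\end{proof}

\begin{exmp}\label{exmp}
(a) The dual $E^*$ has the RNP if and only if every separable subspace of $E$ has a separable dual; see \cite[Chapter VII]{du77}. This in turn means that the bounded separable subsets of $E$ are weakly metrizable. Hence $G\equiv E$ is regular if and only if $E$ and $E^*$ have the RNP. The James space is a nonreflexive example.

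(b) The positive cone $\ell^1_+$ is regular. It has the RNP because $\ell^1$ does. Its weak and norm topologies agree because $\|k-z\|=\sum_i(k_i-z_i)+2\sum_i(z_i-k_i)^+$ and $(z_i-k_i)^+\le z_i$ for $k,z\in\ell^1_+$.

(c) The unit ball of $\ell^1$ has the RNP and is not weakly metrizable. The unit ball of $c_0$ is weakly metrizable and fails the RNP.

(d) Regularity cannot be tested value by value. Let $\rho_n$ be the Rademacher functions, $e_n$ the unit vectors of $\ell^1$, and $G(t)=\cco\{\rho_n(t)e_n\mid n\in\N\}$. By (b) and Lemma \ref{ex}(ii), each value is regular as a constant envelope. The selections $\rho_ne_n$ show that the zero measure is subordinate to $G$. Since $0\notin G(t)$, the envelope $G$ fails the RNP.
\end{exmp}

\subsection{Weak Convergence in $L^1$}
We say that an envelope $G$ has the \textit{Dunford property} if, for every $T>0$, every uniformly integrable sequence of selections on $[0,T]$ whose primitives converge weakly at each point is weakly convergent in $L^1([0,T],E)$. Two elementary lemmas are needed.

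\begin{lem}\label{setwise}
If $\{u_n\}$ is uniformly integrable on $[0,T]$ and its primitives converge weakly at each point, then $\int_Au_ndt$ converges weakly for every measurable $A\subset[0,T]$.
\end{lem}

\begin{proof}
Choose finite unions of intervals $A_j$ with $|A\triangle A_j|\to0$. Then $\int_{A_j}u_ndt\to\int_Au_ndt$ in norm as $j\to\infty$, uniformly in $n$. Hence the weak limits $\lim_n\int_{A_j}u_ndt$ form a norm Cauchy sequence, and its limit is the weak limit of $\int_Au_ndt$.
\end{proof}

\begin{lem}\label{sep}
Let $V$ be a normed space, $M\subset V\times\R$ a convex set containing the origin, and $\delta,\eta>0$. Suppose that $a\le\eta$ whenever $(v,a)\in M$ and $\|v\|<\delta$. Then there is $q\in V^*$ with $a-\langle q,v\rangle\le\eta$ for every $(v,a)\in M$.
\end{lem}

\begin{proof}
The open convex set $U=\{(v,a)\mid\|v\|<\delta,\ a>\eta\}$ misses $M$. So there are $q\in V^*$ and $c,\beta\in\R$ such that $ca-\langle q,v\rangle$ is at most $\beta$ on $M$ and greater than $\beta$ on $U$. The origin gives $\beta\ge0$. The points $(0,a)$ with $a>\eta$ then give $c>0$ and $\beta\le c\eta$. Divide by $c$.
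\end{proof}

\begin{thm}\label{conv}
Every regular envelope has the Dunford property.
\end{thm}

\begin{proof}
Let $\{u_n\}$ be as in the definition. By Lemma \ref{setwise} and the RNP, there is an integrable selection $u$ such that $v_n=u_n-u$ satisfies $\int_Av_ndt\to0$ weakly for every $A$. Let $Y$ be a separable closed subspace containing almost all values of $u$ and of every $u_n$. Take $Q$ from weak equimetrizability and enumerate its rational linear span as $\{q_j\}_{j\in\N}$. Fix a weakly$^*$ measurable function $p:[0,T]\to B_{Y^*}$ and $\varepsilon>0$.

We claim that for a.e.\ $t$ there is $j$ such that
\begin{equation}\label{onesided}
\langle p(t)-q_j,v_n(t)\rangle\le\varepsilon(1+\|v_n(t)\|)\quad\text{for every }n.
\end{equation}
Put $z=u(t)$ and $C=\{k\in G(t)\cap Y\mid\|k-z\|\le1\}$. Since $p(t)$ is $\sigma(E,Q)$-continuous on $C$, there are $q^1,\dots,q^l\in Q$ and $\delta>0$ such that $\langle p(t),k-z\rangle\le\varepsilon/2$ whenever $k\in C$ and $\max_i|\langle q^i,k-z\rangle|<\delta$. Apply Lemma \ref{sep} to
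$$
M=\left\{\left((\langle q^i,k-z\rangle)_{i\le l},\langle p(t),k-z\rangle\right)\mid k\in C\right\}\subset\R^l\times\R.
$$
It gives a linear combination $q$ of the $q^i$ with $\langle p(t)-q,k-z\rangle\le\varepsilon/2$ on $C$. If $\|q_j-q\|\le\varepsilon/2$, then $\langle p(t)-q_j,k-z\rangle\le\varepsilon$ on $C$. By convexity, $k=z+v_n(t)/(1+\|v_n(t)\|)$ belongs to $C$, and \eqref{onesided} follows.

Let $A_j$ be the set of $t$ for which $j$ is the least index satisfying \eqref{onesided}. These sets are measurable, because $G$ does not appear in \eqref{onesided}, and they partition $[0,T]$ up to a null set. For every $N\in\N$,
$$
\int_0^T\langle p,v_n\rangle dt\le\sum_{j\le N}\left\langle q_j,\int_{A_j}v_ndt\right\rangle+\varepsilon(T+\|v_n\|_1)+\int_{\bigcup_{j>N}A_j}\|v_n\|dt.
$$
Let $n\to\infty$, then $N\to\infty$ using uniform integrability, and then $\varepsilon\to0$. We obtain $\limsup_n\int_0^T\langle p,v_n\rangle dt\le0$. The same holds for $-p$, so $v_n\to0$ weakly in $L^1([0,T],Y)$ and hence in $L^1([0,T],E)$.
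\end{proof}

\section{Existence of Optimal Arcs}
\subsection{Assumptions}
The product form of the integrand plays no role, so we write $\Lambda(t,r,y,z)$ in place of $L(t,y,z)F(t,r)$. The data are extended real-valued measurable functions $\Lambda$ on $\Omega\times\R\times E\times E$ and $f$ on $\Omega\times E\times E$, state constraints $X(t)\subset E$, velocity sets $\Gamma(t,y)\subset E$ for $y\in X(t)$, and an initial state $\xi_0$. The set $\A$ of \textit{admissible arcs} consists of all $x\in W^{1,1}_{\mathrm{loc}}(\Omega,E)$ such that
$$
x(0)=\xi_0,\qquad x(t)\in X(t)\text{ for every }t,\qquad x'(t)\in\Gamma(t,x(t))\text{ a.e.}
$$
For $x\in\A$, put $f_x(t)=f(t,x(t),x'(t))$. When $f_x$ is locally integrable, put
$$
r_x(t)=\int_0^tf_x(s)ds,\qquad\ell_x(t)=\Lambda(t,r_x(t),x(t),x'(t)).
$$
We consider the problem
\begin{equation}\label{P}
\min_{x\in\A}J(x),\qquad J(x)=\limsup_{T\to\infty}\int_0^T\ell_x(t)dt,\tag{P}
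\end{equation}
with the convention that $J(x)=+\infty$ unless $f_x$ and $\ell_x^+$ are locally integrable. Here $a^\pm=\max\{\pm a,0\}$. If $\ell_x\in L^1(\Omega)$, then $J(x)$ is its integral. A solution to \eqref{P} is an \textit{optimal arc}. We write $\Gamma\subset G$ if $\Gamma(t,y)\subset G(t)$ for all $t\in\Omega$ and $y\in X(t)$.

\begin{assmp}\label{a1}
\begin{enumerate}[\rm(i)]
\item Each $X(t)$ is weakly sequentially closed.
\item $\Lambda(t,\cdot,y,z)$ is nondecreasing whenever $y\in X(t)$ and $z\in\Gamma(t,y)$.
\item $f_x^-$ is locally integrable for every $x\in\A$.
\end{enumerate}
\end{assmp}

\begin{assmp}\label{a2}
There is a minimizing sequence $\{x_n\}\subset\A$ with $J(x_n)<+\infty$ that has the following properties.
\begin{enumerate}[\rm(i)]
\item $\{x_n(t)\}$ is relatively weakly compact for every $t$.
\item For every $T>0$, the sequences $\{x_n'\}$, $\{f_{x_n}^-\}$ and $\{\ell_{x_n}^-\}$ are uniformly integrable on $[0,T]$, and $\sup_nr_{x_n}(T)<\infty$.
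\item There is $\omega:\Omega\to[0,\infty)$ with $\lim_{T\to\infty}\omega(T)=0$ such that
$$
\int_0^T\ell_{x_n}dt\le J(x_n)+\omega(T)\quad\text{for every }n\text{ and }T.
$$
\end{enumerate}
\end{assmp}

Condition (iii) holds if $\int_T^{T'}\ell_{x_n}dt\ge-\omega(T)$ for all $T'>T$, which is the condition of \cite{dk05,be18}. The requirements on $\ell_{x_n}$ hold if $\Lambda\ge-\alpha(t)$ with $\alpha\in L^1(\Omega)$. If in fact $\Lambda\ge\theta_T(\|z\|)-\alpha(t)$ for $t\le T$, where each $\theta_T$ is nonnegative and superlinear, then the requirement on $x_n'$ holds as well, with no bound on $\Gamma$.

For $y\in X(t)$, define as in \cite{sa17}
$$
\tilde\Gamma(t,r,y)=\left\{(a^1,a^2,z)\in\R\times\R\times\Gamma(t,y)\;\left|\;\begin{array}{l}a^1\ge\Lambda(t,r,y,z)\\a^2\ge f(t,y,z)\end{array}\right.\right\}.
$$

\begin{assmp}[Cesari property]\label{a3}
For a.e.\ $t$, whenever $r_n\to r$ in $\R$ and $y_n\to y$ weakly in $X(t)$,
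$$
\bigcap_{N\in\N}\cco\bigcup_{n\ge N}\tilde\Gamma(t,r_n,y_n)\subset\tilde\Gamma(t,r,y).
$$
\end{assmp}

We also consider the stronger form in which time is perturbed along with the state. For $\delta>0$ and $U\subset E$, let
$$
C(t,r,\delta,U)=\cco\bigcup\left\{\tilde\Gamma(s,r',y')\mid|s-t|<\delta,\ |r'-r|<\delta,\ y'\in U\cap X(s)\right\}.
$$

\begin{assmp*}[joint Cesari property]
For a.e.\ $t$ and every $(r,y)\in\R\times X(t)$, the intersection of the sets $C(t,r,\delta,U)$ over all $\delta>0$ and all weak neighborhoods $U$ of $y$ is contained in $\tilde\Gamma(t,r,y)$.
\end{assmp*}

\begin{rem}\label{compare}
The hypotheses of \cite[Proposition 3.1]{sa17} imply Assumptions \ref{a1}--\ref{a3}. There, $X(t)\equiv X$ is weakly compact, and the growth conditions give $|\ell_x|\le\alpha\in L^1(\Omega)$ and $|f_x|\le\beta\in L^1_{\mathrm{loc}}(\Omega)$ on all of $\A$. The Cesari property is assumed for neighborhoods of $(r,y)$, which implies our sequential form. The closed convex hull of the multifunction $G$ in \cite{sa17} is weakly compact-valued by Krein's theorem, and hence is regular by Lemma \ref{ex}(i). The same lemma shows that Assumption \ref{a2}(i) follows from \ref{a2}(ii) whenever $\Gamma\subset G$ for an envelope $G$ with boundedly weakly compact values.
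\end{rem}

\subsection{An Existence Result}
The following is our first main result. Once the derivatives are known to converge weakly, the proof follows the usual lower closure scheme (cf.\ \cite{ba93,ca90,sa17}), and the tail is treated as in \cite{be18}. The theorems of Helly and Koml\'os accommodate the concentrations that one-sided bounds allow.

\begin{thm}\label{main}
Let $E$ be a Banach space and $G$ an envelope with $\Gamma\subset G$. Under Assumptions \ref{a1} and \ref{a2}, problem \eqref{P} has an optimal arc of finite cost in each of the following cases.
\begin{enumerate}[\rm(a)]
\item $G$ is regular and Assumption \ref{a3} holds.
\item $G$ has the RNP and Assumption 3.3$'$ holds.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\{x_n\}$ be as in Assumption \ref{a2} and $J_*=\inf_\A J$. Taking $T=0$ in (iii) shows that $J_*$ is finite. Subsequences are not relabeled.

\textit{Step 1: the limit arc.} By the Eberlein--\v{S}mulian theorem, we may assume that $x_n(t)$ converges weakly for every rational $t$. Uniform integrability makes $\{x_n\}$ norm equicontinuous on bounded intervals. Hence $\{x_n(t)\}$ is weakly Cauchy for every $t$. Being relatively weakly compact, it converges weakly to a point $x(t)\in X(t)$. Lemma \ref{setwise} and the RNP of $G$ give $x\in W^{1,1}_{\mathrm{loc}}(\Omega,E)$, and $x(0)=\xi_0$.

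\textit{Step 2: the accumulated cost and discount.} Put $\varphi_n=\ell_{x_n}$ and $\psi_n=f_{x_n}$. By Assumptions \ref{a2}(ii) and (iii), both sequences are bounded in $L^1([0,T])$ for every $T$. By Helly's theorem, we may assume that the primitives of $\varphi_n^\pm$ and $\psi_n^\pm$ converge at every point of $\Omega$. The limits for the negative parts are locally absolutely continuous by uniform integrability. Thus
$$
\int_0^t\varphi_nds\to\Phi(t),\qquad r_{x_n}(t)\to R(t)\qquad\text{for every }t,
$$
where each of $\Phi$ and $R$ is a nondecreasing function minus a locally absolutely continuous one and vanishes at $0$. Moreover,
\begin{equation}\label{tail}
\Phi(T)\le J_*+\omega(T)\quad\text{for every }T.
\end{equation}
We shall find $\varphi,\psi\in L^1_{\mathrm{loc}}(\Omega)$ such that
\begin{gather}
\int_0^t\varphi\,ds\le\Phi(t),\qquad\int_0^t\psi\,ds\le R(t)\qquad\text{for every }t,\label{ineq}\\
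(\varphi(t),\psi(t),x'(t))\in\tilde\Gamma(t,R(t),x(t))\quad\text{a.e.}\label{incl}
\end{gather}

\textit{Step 3: construction in case} (a). By Theorem \ref{conv}, $x_n'\to x'$ weakly in $L^1([0,T],E)$ for every $T$. Choose forward convex combinations $(\hat\varphi_n,\hat\psi_n,\hat u_n)$ of $(\varphi_n,\psi_n,x_n')$ with $\int_0^n\|\hat u_n-x'\|dt<2^{-n}$. Then $\hat u_n\to x'$ a.e.

The sequences $\{\hat\varphi_n\}$ and $\{\hat\psi_n\}$ are bounded in $L^1(\Omega,w\,dt)$ for a suitable positive integrable weight $w$ that is constant on each interval $[j-1,j)$. Apply Theorem \ref{known}(ii) to both, and average the terms in positions $n+1,\dots,2n$ of the resulting subsequence. This average is twice the $2n$-th Ces\`aro mean minus the $n$-th. We therefore obtain forward convex combinations $(\tilde\varphi_n,\tilde\psi_n,\tilde u_n)$ of $(\varphi_n,\psi_n,x_n')$ converging a.e.\ to $(\varphi,\psi,x')$ for some $\varphi,\psi\in L^1_{\mathrm{loc}}(\Omega)$.

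The negative parts of $\tilde\varphi_n$ and $\tilde\psi_n$ are uniformly integrable on bounded intervals, and the primitives of $\tilde\varphi_n$ and $\tilde\psi_n$ converge to $\Phi$ and $R$. Fatou's lemma gives \eqref{ineq}. For a.e.\ $t$,
$$
(\varphi(t),\psi(t),x'(t))\in\bigcap_{N\in\N}\cco\bigcup_{n\ge N}\tilde\Gamma(t,r_{x_n}(t),x_n(t)),
$$
so Assumption \ref{a3} gives \eqref{incl}.

\textit{Step 4: construction in case} (b). Take $\varphi=\Phi'$ and $\psi=R'$. Then \eqref{ineq} follows from the form of $\Phi$ and $R$. Let $V(t)=\lim_n\int_0^t|\psi_n|ds$. Fix $t$ at which $\Phi$, $R$ and $x$ are differentiable, $V$ is continuous, and Assumption 3.3$'$ applies. Almost every $t$ qualifies.

Let $\delta>0$ and let $U$ be a weak neighborhood of $x(t)$. For $s\in[t,t+h]$, we have $|r_{x_n}(s)-r_{x_n}(t)|\le\int_t^{t+h}|\psi_n|$, and the right side tends to $V(t+h)-V(t)$. Together with the equicontinuity of $\{x_n\}$, this gives $h_0\in(0,\delta)$ and $n_0$ such that
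$$
|r_{x_n}(s)-R(t)|<\delta\quad\text{and}\quad x_n(s)\in U\qquad\text{for }s\in[t,t+h_0],\ n\ge n_0.
$$
For $0<h\le h_0$ and $n\ge n_0$, the average of $(\varphi_n,\psi_n,x_n')$ over $[t,t+h]$ thus lies in the closed convex set $C(t,R(t),\delta,U)$. So does its weak limit
$$
\frac1h\bigl(\Phi(t+h)-\Phi(t),\,R(t+h)-R(t),\,x(t+h)-x(t)\bigr).
$$
Letting $h\downarrow0$ and intersecting over $\delta$ and $U$ yields \eqref{incl}.

\textit{Step 5: optimality.} By \eqref{incl}, $x\in\A$ and $f_x\le\psi$ a.e. Hence $f_x$ is locally integrable by Assumption \ref{a1}(iii), and $r_x\le R$ by \eqref{ineq}. Assumption \ref{a1}(ii) and \eqref{incl} give
$$
\ell_x(t)\le\Lambda(t,R(t),x(t),x'(t))\le\varphi(t)\quad\text{a.e.}
$$
Thus $\ell_x^+$ is locally integrable, and $\int_0^T\ell_xdt\le J_*+\omega(T)$ by \eqref{ineq} and \eqref{tail}. Letting $T\to\infty$ gives $J(x)\le J_*$.
\end{proof}

\begin{exmp}
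Consider countably many capital goods with capacity $b\in\ell^1_+$ and depreciation rate $\kappa>0$. Let $E=\ell^1$, let $X(t)\equiv X=\{y\mid0\le y\le b\}$, and let
$$
\Gamma(t,y)=\{v-\kappa y\mid v\in\ell^1_+,\ \|v\|\le g(y)\},
$$
where $g:X\to(0,\infty)$ is continuous and concave. No value of $\Gamma$ is relatively weakly compact, so \cite{sa17} does not apply. However, $\Gamma\subset\ell^1_+-\kappa b$, which is regular.

Let $\Lambda=L(t,y,z)e^r$, where $L\ge0$ and $f$ are measurable, and are convex and lower semicontinuous in $(y,z)$. Suppose that $|f|\le\beta(t)$ on the graph of $\Gamma$ with $\beta\in L^1_{\mathrm{loc}}(\Omega)$, and that some admissible arc has finite cost. Since $X$ is compact, Assumptions \ref{a1} and \ref{a2} hold with $\omega=0$.

To check Assumption \ref{a3}, fix $r'<r$. The graph of $\tilde\Gamma(t,r',\cdot)$ is closed and convex, and it contains $\{y_n\}\times\tilde\Gamma(t,r_n,y_n)$ for large $n$. Forward convex combinations of $\{y_n\}$ converge weakly to $y$. Hence the intersection in Assumption \ref{a3} lies in $\tilde\Gamma(t,r',y)$, and we let $r'\uparrow r$. Theorem \ref{main}(a) now provides an optimal arc.
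\end{exmp}

\section{Necessity of Regularity}
\subsection{A Converse to the Weak Convergence Theorem}
The Dunford property concerns one sequence at a time. The next theorem extracts from it a single countable family of functionals that serves for all points of almost all values of $G$.

\begin{thm}\label{converse}
Let $E$ be separable, and let $G$ be an envelope with a measurable graph and a locally integrable selection $u_0$. If $G$ has the Dunford property, then it is regular.
\end{thm}

\begin{proof}
A sequence defining a subordinate measure converges weakly by the Dunford property. Its limit is a selection of $G$ and a density of that measure. Hence $G$ has the RNP. It remains to prove weak equimetrizability.

\textit{Step 1: reduction to a covering property.} Fix $T,N\in\N$ and a rational $\varepsilon>0$, and put $H(t)=G(t)\cap NB_E$. Let $Z=B_{E^*}\times E$, with the weak$^*$ topology on the first factor and the norm topology on the second. This is a Polish space, on which the pairing is continuous. Fix a complete compatible metric $d\le1$ on $Z$. For $q\in E^*$, define
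\begin{align*}
S&=\{(t,p,z)\in[0,T]\times Z\mid z\in H(t)\},\\
S_q&=\{(t,p,z)\in S\mid\langle p-q,k-z\rangle\le\varepsilon\text{ for every }k\in H(t)\}.
\end{align*}
Call a subset of $S$ \textit{small} if, after the removal of a null set of times, it is covered by countably many sets $S_q$. Countable unions of small sets are small.

It suffices to show that $S$ is small for every choice of $T,N,\varepsilon$. Indeed, collect in $Q$ the functionals used for all choices, and take $t$ outside the union of the null sets. Suppose that a bounded net $k_\alpha$ in $G(t)$ converges to $z\in G(t)$ in $\sigma(E,Q)$. Then $\limsup_\alpha\langle p,k_\alpha-z\rangle\le\varepsilon$ for all $p\in B_{E^*}$ and all $\varepsilon$, so $k_\alpha\to z$ weakly. Assume from now on that $S$ is not small for some $T,N,\varepsilon$.

\textit{Step 2: removal of the locally small part.} Let $\{O_i\}$ be a countable base of $Z$. The measurable sets $A\subset[0,T]$ for which $S\cap(A\times O_i)$ is small are stable under countable unions. So one of them, $A_i$, has maximal measure, and it contains all the others up to null sets. Put
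$$
P=S\setminus\bigcup_i(A_i\times O_i).
$$
This set is measurable, its sections $P(t)$ are closed in $Z$, and $S\setminus P$ is small. Hence the measurable set $D=\{t\mid P(t)\ne\emptyset\}$ has positive measure. We have the following property.
\begin{quote}
$(*)$ Let $O\subset Z$ be open, and let $A$ be a set of positive measure with $P(t)\cap O\ne\emptyset$ for $t\in A$. Then $P\cap(A\times O)$ is contained in no $S_q$.
\end{quote}
Otherwise $S\cap(A\times O)$ would be small. Then $|A\setminus A_i|=0$ whenever $O_i\subset O$, which gives $P(t)\cap O=\emptyset$ for a.e.\ $t\in A$, a contradiction.

\textit{Step 3: a local construction.} Let $A$ and $O$ be as in $(*)$ and $\delta>0$. We claim that there are measurable functions $p,z,k$ on $A$ such that
\begin{gather}
(p(t),z(t))\in P(t)\cap O,\qquad k(t)\in H(t)\qquad\text{a.e.},\label{triple}\\
\left\|\int_A(k-z)dt\right\|<\delta|A|,\qquad\int_A\langle p,k-z\rangle dt>\frac\varepsilon2|A|.\label{gain}
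\end{gather}
Let $M\subset E\times\R$ be the set of integrals $\int_A(k-z,\langle p,k-z\rangle)dt$ over all measurable triples satisfying \eqref{triple}. It contains the origin, by Theorem \ref{known}(iv) and the choice $k=z$. Using one triple on a measurable subset of $A$ and another on its complement preserves \eqref{triple}. Theorem \ref{known}(iii), applied to the difference of the two integrands, therefore shows that $\overline M$ is convex.

If the claim fails, Lemma \ref{sep} applied to $\overline M$ gives $q\in E^*$ such that
\begin{equation}\label{bound}
\int_A\langle p-q,k-z\rangle dt\le\frac\varepsilon2|A|\quad\text{for every triple satisfying \eqref{triple}}.
\end{equation}
Let $A'$ be the set of $t\in A$ for which some $(p,z)\in P(t)\cap O$ and $k\in H(t)$ satisfy $\langle p-q,k-z\rangle>\varepsilon$. By Theorem \ref{known}(iv), $A'$ is measurable and such points can be chosen measurably on $A'$. Since $P\cap((A\setminus A')\times O)\subset S_q$, property $(*)$ gives $|A\setminus A'|=0$. The measurable choice contradicts \eqref{bound}, which proves the claim.

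\textit{Step 4: Baire category.} Let $\Sigma$ be the set of a.e.\ classes of measurable functions $\sigma=(p,z):D\to Z$ with $\sigma(t)\in P(t)$ a.e. Give it the metric $\int_Dd(\sigma_1,\sigma_2)dt$ of convergence in measure. It is nonempty by Theorem \ref{known}(iv), and complete because the sets $P(t)$ are closed. Let $\Sigma_n$ consist of the $(p,z)\in\Sigma$ for which some selection $k$ of $H$ on $D$ satisfies
\begin{equation}\label{baire}
\sup_{s\le T}\left\|\int_{D\cap[0,s]}(k-z)dt\right\|<\frac1n,\qquad\int_D\langle p,k-z\rangle dt>\frac\varepsilon2|D|.
\end{equation}
For fixed $k$, both left sides are continuous on $\Sigma$ by dominated convergence. Hence $\Sigma_n$ is open.

To see that it is dense, take $\sigma_0\in\Sigma$ and $\delta>0$. Divide $[0,T]$ into finitely many intervals of length at most $\delta$. Partition $D$, up to a null set, into countably many sets $A$ of positive measure, each of which lies in one of these intervals and is mapped by $\sigma_0$ into an open set $O$ of diameter at most $\delta$. Apply Step 3 to each pair $(A,O)$ and join the resulting functions. We obtain $(p,z)\in\Sigma$ within distance $\delta T$ of $\sigma_0$, and a selection $k$ satisfying the second inequality in \eqref{baire}. In the first inequality, the intervals contained in $[0,s]$ contribute at most $\delta T$ by \eqref{gain}, and the remaining part contributes at most $2N\delta$. Thus $(p,z)\in\Sigma_n$ when $\delta$ is small.

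By Baire's theorem, there is $(p,z)\in\bigcap_n\Sigma_n$. Let $k_n$ be a corresponding selection in \eqref{baire}. On $[0,T]\setminus D$, put $k_n=z=u_0$ and $p=0$. Then $\{k_n\}$ is a uniformly integrable sequence of selections of $G$ whose primitives converge uniformly to that of $z$. The Dunford property forces $k_n\to z$ weakly in $L^1([0,T],E)$. This contradicts $\int_0^T\langle p,k_n-z\rangle dt>\varepsilon|D|/2$.
\end{proof}

As a first consequence, the two kinds of envelopes in Lemma \ref{ex} can be added.

\begin{cor}
Let $E$ be separable. Let $W$ be a locally integrably bounded envelope with a measurable graph and weakly compact values, and let $K$ be a regular constant envelope. Then $W+K$ is regular.
\end{cor}

\begin{proof}
The values of $W+K$ are closed and convex. A Castaing representation of $W$ and a countable dense subset of $K$ show that $W+K$ has a measurable graph and a locally integrable selection.

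Let $\{u_n\}$ be a sequence as in the definition of the Dunford property. By Theorem \ref{known}(iv), $u_n=w_n+k_n$ with selections $w_n$ of $W$ and $k_n$ of $K$. Every subsequence has a further subsequence along which $w_n$ converges weakly, by Theorem \ref{known}(i). Along it, $k_n$ converges weakly by Theorem \ref{conv}. All the resulting limits of $u_n$ have the same primitive, so $\{u_n\}$ converges weakly. Now apply Theorem \ref{converse}.
\end{proof}

\subsection{Nonexistence of Optimal Arcs}
Our second main result shows that the hypothesis on $G$ in Theorem \ref{main}(a) cannot be weakened, even for convex nonrecursive problems.

\begin{thm}\label{sharp}
Let $E$ be separable, and let $G$ be an envelope with a measurable graph and a locally integrable selection. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item $G$ is regular.
\item Every problem \eqref{P} that satisfies $\Gamma\subset G$ and Assumptions \ref{a1}--\ref{a3} has an optimal arc.
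\end{enumerate}
If $G$ is not regular, then {\rm(ii)} fails for a problem in which $\Gamma(t,y)=G(t)$, the sets $X(t)$ are norm compact and convex, $f=0$, and $\Lambda=L(t,y,z)\ge0$ is convex and Lipschitz in $(y,z)$. If, in addition, $G$ is integrably bounded on $\Omega$, this problem can be chosen to satisfy every hypothesis of \cite[Proposition 3.1]{sa17} except the relative weak compactness of the values of $G$.
\end{thm}

\begin{proof}
Theorem \ref{main} shows that (i) implies (ii). Suppose that $G$ is not regular. By Theorem \ref{converse}, there is a uniformly integrable sequence $\{u_n\}$ of selections on some $[0,T]$ that is not weakly convergent, although its primitives $x_n$ converge weakly at each point to a function $\bar x$. By equicontinuity, $\bar x$ is norm continuous. We define $p$ and $h$ according to two cases.

\textit{Case 1: $\bar x$ is not the primitive of an integrable selection of $G$.} Put $p=0$ and $h=0$.

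\textit{Case 2: $\bar x$ is the primitive of an integrable selection $u$.} Since $u_n$ does not converge weakly to $u$, there are a weakly$^*$ measurable $p:[0,T]\to B_{E^*}$ and $c>0$ with $\int_0^T\langle p,u_n-u\rangle dt\ge c$ along a subsequence. By the Dunford--Pettis theorem, we may also assume that $\langle p,u_n\rangle$ converges weakly in $L^1([0,T])$ to a function $h$. Then $\int_0^T(h-\langle p,u\rangle)dt\ge c$.

In both cases, $(x_n,\langle p,u_n\rangle)\to(\bar x,h)$ weakly in $C([0,T],E)\times L^1([0,T])$. For the first coordinate, embed $C([0,T],E)$ in $C([0,T]\times B_{E^*})$ and use dominated convergence. After passing to forward convex combinations, which are again uniformly integrable selections, we may assume that the convergence is in norm. The closed convex hull $X_0$ of the union of the ranges of $\bar x$ and all the $x_n$ is then norm compact.

Let $u_0$ be a locally integrable selection of $G$, and extend $x_n$ to $\Omega$ by $x_n'=u_0$ on $(T,\infty)$. Put $\xi_0=0$, $f=0$, $\Gamma(t,y)=G(t)$, and
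\begin{gather*}
X(t)=X_0+\int_T^{\max\{t,T\}}u_0(s)ds,\\
L(t,y,z)=\begin{cases}\|y-\bar x(t)\|+|\langle p(t),z\rangle-h(t)|&\text{if }t\le T,\\0&\text{if }t>T.\end{cases}
\end{gather*}
Then $x_n\in\A$ and $J(x_n)\to0=\inf_\A J$. Assumptions \ref{a1} and \ref{a2} hold with $\omega=0$. The set $\tilde\Gamma(t,r,y)$ is closed and convex, and
$$
\tilde\Gamma(t,r',y')\subset\tilde\Gamma(t,r,y)-(\eta,0,0)\quad\text{whenever }\|y'-y\|\le\eta.
$$
Since the weak and norm topologies agree on $X(t)$, this gives Assumption \ref{a3}, and also its neighborhood form used in \cite{sa17}.

An optimal arc $x$ would satisfy $x=\bar x$ and $\langle p,x'\rangle=h$ a.e.\ on $[0,T]$. In Case 1, the first equality is impossible. In Case 2, the two equalities give $h=\langle p,u\rangle$ a.e., contrary to $c>0$.

If $G$ is integrably bounded on $\Omega$, then $u_0\in L^1(\Omega,E)$, and we may replace each $X(t)$ by the compact set $X=\cco\bigcup_tX(t)$. With $F\equiv1$, the growth condition of \cite{sa17} holds because
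$$
|L(t,y,z)|\le1_{[0,T]}(t)\bigl(\|\bar x(t)\|+|h(t)|+\|y\|\bigr)+\|z\|.\qedhere
$$
\end{proof}

For constant envelopes, we can also determine exactly what the compactness of the states and the joint Cesari property contribute.

\begin{cor}\label{const}
Let $K$ be a nonempty closed convex subset of an arbitrary Banach space $E$, and consider the problems \eqref{P} that satisfy $\Gamma\subset K$ and Assumption \ref{a1}.
\begin{enumerate}[\rm(a)]
\item Assumption \ref{a2} without its part {\rm(i)}, together with Assumption \ref{a3}, always guarantees an optimal arc if and only if $K$ is boundedly weakly compact.
\item Assumptions \ref{a2} and \ref{a3} always guarantee an optimal arc if and only if $K$ has the RNP and its bounded separable subsets are weakly metrizable.
\item Assumptions \ref{a2} and 3.3$'$ always guarantee an optimal arc if and only if $K$ has the RNP.
\end{enumerate}
For $K=E$, the three conditions say respectively that $E$ is reflexive, that $E$ and $E^*$ have the RNP, and that $E$ has the RNP.
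\end{cor}

\begin{proof}
Sufficiency follows from Theorem \ref{main}, Lemma \ref{ex} and Remark \ref{compare}. We prove necessity.

(a) Suppose that $K_0=K\cap NB_E$ is not weakly compact. By James's theorem, some $x^*\in E^*$ does not attain its infimum $\mu$ on $K_0$. Take $X(t)=E$, $\Gamma=K_0$, $f=0$ and $\Lambda=e^{-t}(\langle x^*,z\rangle-\mu)$. The stated assumptions hold and the infimum is $0$, but every admissible arc has positive cost.

(b) A failure of either part of regularity is witnessed in a separable closed subspace $Y$, so that $K\cap Y$ is a nonregular envelope in $Y$. Apply Theorem \ref{sharp} in $Y$. Regard the resulting problem as a problem in $E$, with $L$ extended by zero.

(c) If $K$ fails the RNP, take a sequence defining a subordinate measure with no density in $K$. It lies in some separable closed subspace $Y$, and it falls under Case 1 of the preceding proof for the envelope $K\cap Y$. The resulting problem has no solution, and its integrand is $\|y-\bar x(t)\|$ for $t\le T$ and $0$ for $t>T$.

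Let $t\ne T$, $y\in X(t)$ and $\eta>0$, and let $\lambda$ be the value of this integrand at $(t,y)$. Since $\bar x$ is continuous and the norm is weakly lower semicontinuous, there are $\delta>0$ and a weak neighborhood $U$ of $y$ with
$$
C(t,r,\delta,U)\subset[\lambda-\eta,\infty)\times[0,\infty)\times(K\cap Y).
$$
Letting $\eta\downarrow0$ verifies Assumption 3.3$'$.

The final assertion follows from Example \ref{exmp}(a).
\end{proof}

\end{document}
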